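# Attaining 1 − 1/e for Max-Cover in Parallel Is as Hard as Parallelizing Every Circuit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy algorithm approximates Max-k-Cover within $1-1/e$. Its parallel versions guarantee $1-1/e-\epsilon$. We ask whether the $\epsilon$ can be removed when the set system is given explicitly.

We show that ratio $1-1/e$ is attainable by circuits of polylogarithmic depth if and only if every Boolean circuit is equivalent to one of depth polylogarithmic in its size. Barring this collapse, no Map-Reduce algorithm with polylogarithmically many steps and polylogarithmic memory per task attains the ratio. Such an algorithm cannot even guarantee a $1-1/e$ fraction of what the greedy algorithm covers. If some circuits require polynomial depth, then the depth needed for ratio $1-1/e-\epsilon$ is polynomial in $1/\epsilon$. Under the same assumption, the depth needed for ratio $1-1/e$ is polynomial in the maximum degree, and such depth suffices up to logarithmic factors.

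**Categories and Subject Descriptors.** F.1.3 [Computation by Abstract Devices]: Complexity Measures and Classes

**General Terms.** Algorithms, Theory

**Keywords.** Maximum cover, Parallel approximation, Circuit depth, Map-Reduce

## 1. INTRODUCTION

Suppose an analyst uses the greedy algorithm to choose $k$ websites that together reach as many users as possible. She is guaranteed a $1-1/e$ fraction of the best possible reach, and no polynomial-time algorithm can promise a larger constant unless P = NP [15]. When her logs outgrow one machine, she moves to a cluster and asks for the same guarantee. Can she have it?

She can come close. Chierichetti, Kumar, and Tomkins [11] gave a Map-Reduce algorithm, MrGreedy, with ratio $1-1/e-\epsilon$. It takes polylogarithmically many steps for fixed $\epsilon$ and never holds a whole set in memory. In their experiments it covered almost exactly as much as the sequential algorithm, Greedy. One might therefore suspect that the $\epsilon$ is an artifact, and that a better parallel algorithm would recover the full ratio. That algorithm would not have to imitate Greedy in any way.

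Neither of the two natural hardness arguments excludes this possibility. Gaps obtained from NP-hardness must stay above $1-1/e$ unless P = NP, since Greedy decides any wider gap. Gaps obtained from the parallel hardness of covering linear programs are close to 1, so a $(1-1/e)$-approximation does not notice them.

**Our contributions.** We show that the two kinds of gap can be multiplied, and that their product falls just below $1-1/e$. Given a circuit with $T$ nodes and an input to it, we build a Max-k-Cover instance of size $T^{O(\log T)}$ and a target $n_0$. If the circuit accepts, Greedy covers at least $n_0$ elements. If it rejects, no $k$ sets cover more than $(1-1/e-T^{-O(1)})n_0$ elements. The dependence of the instance on the input is computed in polylogarithmic depth. Hence any parallel $(1-1/e)$-approximation evaluates the circuit.

Assume that circuits cannot in general be flattened to polylogarithmic depth. Then constant ratios for Max-k-Cover fall into three regimes:

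- Every ratio below $1-1/e$ is attainable in polylogarithmic depth [11].
- The ratio $1-1/e$ is attainable in polynomial time, but not in polylogarithmic depth.
- Every ratio above $1-1/e$ is NP-hard to attain [15].

The lower bound in the middle regime is new, and the assumption is necessary for it. It holds for randomized algorithms, and even when the benchmark is the coverage of Greedy rather than the optimum. It applies to the small-memory Map-Reduce model of [11], but not to models with polynomial memory per machine.

Assume further that some circuits need polynomial depth. Then the polynomial dependence of MrGreedy on $1/\epsilon$ is unavoidable, and the exact ratio needs depth polynomial in the maximum degree $\Delta$. By combining known tools, we show that depth polynomial in $\Delta$ and in the logarithm of the input size suffices.

**Organization of the paper.** Section 2 fixes the models and states the results we use. Section 3 reviews earlier work. Section 4 proves the lower bound, Section 5 gives the algorithm for small degrees, and Section 6 lists open questions.

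## 2. PRELIMINARIES

Logarithms are binary, and $(a)_+=\max(a,0)$. An expectation over a finite set refers to the uniform distribution.

### 2.1 The Max-k-Cover problem

An instance consists of a universe $X$, an indexed family $\mathcal S$ of subsets of $X$, and an integer $k\le|\mathcal S|$. Its *size* is $N=|X|+|\mathcal S|+\sum_{S}|S|$. Its *maximum degree* $\Delta$ is the largest number of sets that contain one element. We write OPT for the largest number of elements covered by at most $k$ sets.

Greedy makes $k$ choices, each time taking a set with the most uncovered elements. We write GR for its coverage under the worst tie-breaking. It is classical that $\mathrm{GR}\ge(1-1/e)\mathrm{OPT}$.

**Definition 1 (Fractional k-cover).** *A* fractional $k$-cover *is a vector $y\ge0$, indexed by sets, with $\sum_S y_S\le k$. The* load *of an element $x$ is $y(x)=\sum_{S\ni x}y_S$. The* deficit *of $y$ is $\mathbf E_x(1-y(x))_+$.*

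If every set has at most $|X|/k$ elements, then $\mathbf E_x\,y(x)\le1$.

### 2.2 Parallel algorithms and the Map-Reduce model

Circuits have fan-in two, and their *nodes* are their inputs and gates. A *parallel algorithm* is a family of circuits, one for each bound on $N$ and on any other parameters. The circuits may read random bits and must succeed with probability at least $2/3$ on each instance. We restrict only their depth.

We use two assumptions, of which the second is stronger.

**Assumption A.** There is no constant $c$ such that every circuit with $T$ nodes is equivalent to a circuit of depth $O(\log^cT)$.

**Assumption B.** There is a constant $a_0>0$ such that, for infinitely many $T$, some circuit with $T$ nodes has no equivalent circuit of depth less than $T^{a_0}$.

Both are non-uniform forms of the belief that some polynomial-time computations are inherently sequential.

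As in [11], mappers and reducers stream over their inputs with little memory. We require the running time and data volume of each step to be polynomial in $N$.

**Lemma 2.** *A Map-Reduce algorithm with $R$ steps and $M\ge\log N$ bits of memory per mapper and reducer yields a parallel algorithm of depth $O(RM^2)$.*

*Proof.* Regard the random bits as additional input. Mapping, sorting, and reducing are each computable in space $O(M)$ and have outputs of polynomial length. Their composition is therefore computable in space $O(M)$. Space $O(M)$ can be simulated in depth $O(M^2)$ [8]. Concatenate $R$ such circuits. □

### 2.3 Two classical tools

The first tool is the PCP theorem in its proximity form [5, 13]. See [10] for a formulation with three queries and an efficient prover.

**Theorem 3 ([5, 13]).** *For every $\kappa>0$ there is $\kappa'>0$ with the following property. Every circuit $C'$ has a 3-CNF formula $\varphi$ of polynomial size, over the input variables of $C'$ and additional proof variables, such that:*

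*(i) If $C'$ accepts an input, then values of the proof variables that satisfy $\varphi$ can be computed in polynomial time.*

*(ii) If an input has relative Hamming distance at least $\kappa$ from every accepted input, then every setting of the proof variables falsifies at least a $\kappa'$ fraction of the clauses.*

The second tool concerns games. A *game* consists of a bipartite multigraph $(V,U,E)$, label sets $\Sigma_V$ and $\Sigma_U$, and a map $\pi_f:\Sigma_V\to\Sigma_U$ for each edge $f$. Parallel edges have the same map. Each $v\in V$ also has a set of *legal* labels.

A labeling *satisfies* $f=(v,u)$ if the label of $v$ is legal and $\pi_f$ maps it to the label of $u$. The *value* of the game is the largest fraction of edges satisfied by a labeling. In the *$q$-fold repetition*, vertices, edges, and labels are $q$-tuples, and legality and the maps are defined coordinatewise.

**Theorem 4 ([21]).** *If a game has value at most $1-\kappa$, then its $q$-fold repetition has value at most $2^{-\Omega(q)}$. The hidden constant depends only on $\kappa>0$ and the sizes of the label sets.*

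## 4. THE LOWER BOUND

Fix a circuit $C$ with $T\ge2$ nodes and one output. We denote its input by $b$. Hidden constants do not depend on $C$.

**Definition 5 (Encoding).** *An* encoding *of $C$ is an instance $(X,\mathcal S,k)$ of size $T^{O(\log T)}$ and maximum degree $T^{O(1)}$, together with a subfamily of* available *sets for each input $b$. The availability of each set must be computable from $b$ in depth $O(\log T)$.*

We build three encodings in turn. In the first, rejection forces a small deficit in every fractional cover. In the second, rejection also forces integral solutions to behave like random samples. An element of load $\lambda$ is then covered with probability at most about $1-e^{-\lambda}$. This function is strictly concave, so the deficit pushes the coverage below $1-1/e$. The third encoding makes Greedy find the intended solution when $C$ accepts.

### 4.1 A gap for fractional covers

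The following lemma is a variant of the hardness of linear programming due to Kalai, Raz, and Regev [17]. We prove it in the form that we need.

In the obvious relaxation of a circuit, errors can double at every gate. Following [18], we instead track a random fingerprint of the entire computation, so that errors add. We compute the fingerprint by a hash tree, in the spirit of [16].

**Lemma 6.** *There are $\delta\ge T^{-O(1)}$ and an encoding $(X,\mathcal S,k)$ of $C$, with all sets of size $|X|/k$, such that:*

*(i) If $C(b)=1$, then $k$ available sets partition $X$. A circuit of size $T^{O(\log T)}$ computes them from $b$.*

*(ii) If $C(b)=0$, then every fractional $k$-cover by available sets has deficit at least $\delta$.*

*Proof.* At the cost of a constant factor in $T$, assume that all gates are NAND gates and that $T=2^h$. Number the nodes $0,\dots,T-1$ in topological order, with the inputs first and the output last. Let $\mathbb F$ be a field of prime order $p$, where $12Th\le p\le24Th$. A *seed* is a vector $r\in\mathbb F^h$.

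*Variables.* Introduce a variable $w_j$ for each node $j$, and one dummy variable $o$. For each $t=0,\dots,T$, take a complete binary tree with leaves $0,\dots,T-1$. Leaf $j$ is the variable $w_j$ if $j<t$, and is $o$ otherwise. Each internal vertex is a new variable, and the root is called $\rho_t$. The *level* of a variable is its height, so leaves have level 0.

For a seed $r$, each variable has a *true value* in $\mathbb F$. The true value of $w_j$ is the value of node $j$ on input $b$, and that of $o$ is 0. An internal vertex of level $\ell$, with left and right children $v_0$ and $v_1$, has true value $v_0+r_\ell v_1$. Thus a true value at level $\ell$ depends only on the coordinates $r_1,\dots,r_\ell$ of the seed.

Let $m_j(r)$ be the product of those $r_\ell$ for which the $\ell$th least significant bit of $j$ is 1. The true value of $\rho_t$ is $\sum_{j<t}m_j(r)w_j$. Consider the following equations:

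1. $w_j=b_j$ for an input node, and $w_j=1-w_iw_{i'}$ for a gate with inputs $i,i'$.
2. $v=v_0+r_\ell v_1$ for each internal vertex $v$ of level $\ell$.
3. $\rho_0=0$, and $\rho_{t+1}=\rho_t+m_t(r)w_t$ for $t<T$.
4. $w_{T-1}=1$.

The true values always satisfy 1–3. They satisfy 4 exactly when $C(b)=1$.

*Sets and elements.* A *window* is a pair $W=(A,r)$, where $A$ is a nonempty set of at most five variables and $r$ is a seed. Let $k$ be the number of windows. There is a set $S_{W,\alpha}$ for every assignment $\alpha\in\mathbb F^A$. It is available if $\alpha$ satisfies all equations whose variables lie in $A$. This depends on at most five bits of $b$.

A *test* is an ordered pair $(W,W')$ of one of two kinds:

- $W=(A,r)$ and $W'=(B,r)$, where $B\subsetneq A$.
- $W=(B,r)$ and $W'=(B,r+s\mathbf 1_\ell)$, where $s\in\mathbb F\setminus\{0\}$ and $\ell$ exceeds the level of every variable in $B$. Here $\mathbf 1_\ell$ is the $\ell$th unit vector.

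Create one element for each test and each $\beta\in\mathbb F^B$. It lies in the sets $S_{W,\alpha}$ with $\alpha|_B=\beta$, and in the sets $S_{W',\alpha'}$ with $\alpha'\ne\beta$.

So far, the size of $S_{(A,r),\alpha}$ is $T^{O(1)}$ and depends only on $A$. Give each window at least one *private* element, lying in all of its sets and in no others. Choose the number of private elements so that all sets have the same size $T^{O(1)}$.

Every degree is at most $2p^5$. Ignoring the seed $r$ in the description of an element leaves one of $\tau=T^{O(1)}$ *types*. Each type has exactly one element for each of the $p^h$ seeds. Hence we have an encoding.

Choose one assignment per window. If the two assignments in every test agree on $B$, then the chosen sets partition $X$. The all-zero assignments agree, so the common set size is $|X|/k$. The true values also agree, and their sets are available when $C(b)=1$. This proves (i).

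*Approximate consistency.* Now let $C(b)=0$, and let $y$ be a fractional $k$-cover by available sets, with deficit $\delta_y$. Since the average load is at most 1, we have $\mathbf E_x|y(x)-1|\le2\delta_y$. The average of $|y(x)-1|$ over any one type is therefore at most $\xi=2\tau\delta_y$. We will bound $\xi$ from below, so we may assume $\xi\le1$.

Let $\mu_W(\alpha)=y_{S_{W,\alpha}}$. The total mass $|\mu_W|$ is the load of a private element. Thus $\mathbf E_r\big||\mu_{(A,r)}|-1\big|\le\xi$ for every $A$. The element of a test $(W,W')$ and an assignment $\beta$ has load
$$\mu_W(\alpha|_B=\beta)+|\mu_{W'}|-\mu_{W'}(\beta).$$
If we fix everything in the description of a test except $r$, it follows that
$$\mathbf E_r\sum_\beta\big|\mu_W(\alpha|_B=\beta)-\mu_{W'}(\beta)\big|\le\zeta:=2p^5\xi.\tag{1}$$

For a condition $\mathcal E$ on an assignment and a seed, put
$$P_A[\mathcal E]=\mathbf E_r\,\mu_{(A,r)}\{\alpha:\mathcal E(\alpha,r)\}.$$
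If $\mathcal E$ involves only the seed and variables of $B\subseteq A$, then (1) gives
$$|P_A[\mathcal E]-P_B[\mathcal E]|\le\zeta.\tag{2}$$
Call a variable *right* if it is assigned its true value, and *wrong* otherwise.

*Collisions are rare.* Let $v$ be an internal vertex of level $\ell$, and let $B=\{v_0,v_1\}$. Let $\mathcal K_v$ be the condition that some child is wrong, yet $\alpha(v_0)+r_\ell\alpha(v_1)$ is the true value of $v$.

Take $s\in\mathbb F$ uniformly and put $r'=r+s\mathbf 1_\ell$. By (1), replacing $\mu_{(B,r)}$ with $\mu_{(B,r')}$ in the definition of $P_B[\mathcal K_v]$ changes it by at most $\zeta$. Now fix $r'$ and $\alpha$. Then $r_\ell$ is uniform, while the errors $d_0,d_1$ of the two children are fixed. The condition $\mathcal K_v$ requires $(d_0,d_1)\ne(0,0)$ and $d_0+r_\ell d_1=0$. This holds for at most one value of $r_\ell$. Hence
$$P_B[\mathcal K_v]\le\zeta+(1+\xi)/p\le\zeta+2/p.\tag{3}$$

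*A right root certifies its leaves.* Fix $j<t$, and let $w_j=v^0,v^1,\dots,v^h=\rho_t$ be the path from leaf $j$ to the root of tree $t$. Put
$$g_\ell=P_{\{w_j,v^\ell\}}[w_j\text{ wrong},\ v^\ell\text{ right}],$$
so that $g_0=0$. Consider an available assignment to $w_j$, $v^\ell$, and the children of $v^\ell$. If $v^\ell$ is right, then by equation 2 either $v^{\ell-1}$ is right or $\mathcal K_{v^\ell}$ holds. Three applications of (2), together with (3), give $g_\ell\le g_{\ell-1}+4\zeta+2/p$. Therefore
$$P_{\{w_j,\rho_t\}}[w_j\text{ wrong},\ \rho_t\text{ right}]\le\theta:=h(4\zeta+2/p).\tag{4}$$

*Errors add up.* Put $e_t=P_{\{\rho_t\}}[\rho_t\text{ wrong}]$, so that $e_0=0$. Suppose node $t$ is a gate with inputs $i,i'<t$. Consider an available assignment to $\{\rho_t,\rho_{t+1},w_t,w_i,w_{i'}\}$. If $\rho_t$, $w_i$, and $w_{i'}$ are right, then so is $\rho_{t+1}$. Thus, if $\rho_{t+1}$ is wrong, then either $\rho_t$ is wrong, or $\rho_t$ is right and one of $w_i,w_{i'}$ is wrong. By (2) and (4),
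$$e_{t+1}\le e_t+2\theta+4\zeta.$$
The same bound holds for an input node, using the variables $\rho_t,\rho_{t+1},w_t$.

Since $C(b)=0$, equation 4 makes $w_{T-1}$ wrong in every available assignment to $\{w_{T-1},\rho_T\}$. These windows have average mass at least $1-\xi$. Splitting according to whether $\rho_T$ is wrong,
$$1-\xi\le(e_T+\zeta)+\theta\le3T\theta+5T\zeta\le17Th\zeta+\tfrac12.$$
It follows that $\xi\ge1/(70Thp^5)$. So (ii) holds with $\delta=1/(140\tau Thp^5)$. □

### 4.2 Crossing the threshold

We next encode the same circuit as a game. The construction is standard. We include it to check that the input affects only which labels are legal.

**Lemma 7.** *Let $\eta=\delta^2/100$. There is a game with $T^{O(\log T)}$ edges and $T^{O(1)}$ labels, in which only legality depends on $b$, such that:*

*(i) All vertices of $V$ have the same degree. All vertices of $U$ have degree $D$, a power of two with $|\Sigma_U|\le D\le T^{O(1)}$.*

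*(ii) The legality of each label at each vertex is computable from $b$ in depth $O(\log T)$.*

*(iii) If $C(b)=1$, then some labeling satisfies every edge. A circuit of size $T^{O(\log T)}$ computes it from $b$.*

*(iv) If $C(b)=0$, then the value is at most $\eta^2$.*

*Proof.* Take a systematic binary linear code Enc of constant rate and constant relative distance. Let $C'$ be a circuit of size $T^{O(1)}$ that accepts exactly the words $\mathrm{Enc}(b')$ with $C(b')=1$. If $C(b)=0$, then $\mathrm{Enc}(b)$ is at constant relative distance from all accepted words. Let $\varphi$ be the formula that Theorem 3 gives for $C'$, with exactly three positions in each clause.

We regularize $\varphi$ as in [20]. Give each position of each clause its own copy of the variable that it holds. A clause becomes a constraint on its three copies. However, a position holding an input variable ignores its copy and uses the actual bit of $\mathrm{Enc}(b)$.

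Join the copies of each variable by equality constraints along a $d$-regular multigraph of edge expansion at least 1. Such multigraphs exist on every number of vertices for each large even constant $d$. Choose $d$ of the form $2(4^i-1)/3$, so that $3d+2$ is a power of two.

Suppose $C(b)=0$, and consider any assignment to the copies. Give each proof variable the majority value of its copies. A $\kappa'$ fraction of the clauses is then false. Each false clause either is a violated constraint or contains a minority copy. By expansion, the number of minority copies is at most the number of violated equalities. So a constant fraction of all constraints is violated.

Let $V$ be the set of constraints and $U$ the set of copies. A clause has two edges to each of its three copies. An equality has three edges to each of its two ends. The degrees are thus 6 in $V$ and $3d+2$ in $U$.

A copy is labeled by a bit. A constraint is labeled by three bits that list values for its distinct copies, with unused bits ignored. The label is legal if these values satisfy the constraint, and the maps $\pi_f$ read off the appropriate bit. When $C(b)=0$, the value of this game is bounded away from 1.

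By Theorem 4, the $q$-fold repetition satisfies (iv) for some $q=O(\log T)$. It satisfies (i) with $D=(3d+2)^q$. Legality is a conjunction of $q$ conditions, each depending on at most three parities of $b$, which gives (ii). Theorem 3(i) gives (iii). □

The bound on coverage will come from the increasing concave function
$$\psi(\lambda)=1-\frac1e+\frac{\lambda-1}e-\frac{(1-\lambda)_+^2}{2e}.$$
The next lemma uses the familiar inclusion–exclusion argument for limited independence [14].

**Lemma 8.** *Let $t$ be odd. Consider finitely many $t$-wise independent events, with probabilities $p_\ell$ that sum to $\lambda$. Their union has probability at most $\psi(\lambda)+\max_\ell p_\ell+2^t/t!$.*

*Proof.* If $\lambda\ge2$, then $\psi(\lambda)\ge1$. So let $\lambda<2$.

Inclusion–exclusion truncated after $t$ terms bounds the probability of the union from above. For fully independent events with the same probabilities, truncation after $t-1$ terms gives a lower bound. The first $t-1$ terms are the same in both cases, and the $t$th term is at most $\lambda^t/t!$. So the union has probability at most $1-\prod_\ell(1-p_\ell)+2^t/t!$.

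Since $0\le e^{-p_\ell}-(1-p_\ell)\le p_\ell^2/2$, we have
$$\prod_\ell(1-p_\ell)\ge e^{-\lambda}-\tfrac12\sum_\ell p_\ell^2\ge e^{-\lambda}-\max_\ell p_\ell.$$
Finally, $e^{1-\lambda}\ge1+(1-\lambda)+(1-\lambda)_+^2/2$, which gives $1-e^{-\lambda}\le\psi(\lambda)$. □

We now multiply the two gaps. We replace each element of the first encoding by a system in the style of Feige [15], built from the game.

**Lemma 9.** *Let $\gamma=\delta^2/7$. There is an encoding $(X',\mathcal S',k')$ of $C$, with all sets of size at most the integer $\sigma=|X'|/k'$, such that:*

*(i) If $C(b)=1$, then a family $\mathcal P_b$ of $k'$ available sets, each of size $\sigma$, partitions $X'$. A circuit of size $T^{O(\log T)}$ computes $\mathcal P_b$ from $b$.*

*(ii) If $C(b)=0$, then in any number $K$ of disjoint copies of the system, any $Kk'$ or fewer available sets cover at most a $1-1/e-\gamma$ fraction of the elements.*

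*Proof.* Take $(X,\mathcal S,k)$ from Lemma 6 and the game from Lemma 7. Let $t=O(\log T)$ be the least odd integer with $2^t/t!\le\eta$. Let $Z$ be the set of polynomials of degree less than $t$ over the field $\mathbb F_D$.

Regard $\Sigma_U$ as a subset of $\mathbb F_D$. For each $u\in U$, identify the $D$ edges at $u$ with $\mathbb F_D$. A uniformly random $z\in Z$ then assigns to the labels $\ell\in\Sigma_U$ edges $z(\ell)$ at $u$ that are uniform and $t$-wise independent.

Put $X'=X\times U\times Z$ and $k'=k|V|$. For $S\in\mathcal S$, $v\in V$, and $a\in\Sigma_V$, define the set
$$[S,v,a]=\{(x,u,z):x\in S,\text{ and }z(\pi_f(a))=f\text{ for some edge }f=(v,u)\}.$$
It is available if $S$ is available and $a$ is legal at $v$. Its size is at most $|S|\deg(v)|Z|/D=|X'|/k'$, which is an integer.

If $[S,v,a]$ contains $(x,u,z)$, then $v$ is an endpoint of one of the edges $z(\ell)$. Hence the degree of $(x,u,z)$ is at most $\deg(x)|\Sigma_U||\Sigma_V|=T^{O(1)}$. Since $|Z|=D^t=T^{O(\log T)}$, we have an encoding.

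Suppose $C(b)=1$, and let $(a_v),(\ell_u)$ be the labeling of Lemma 7(iii). Let $\mathcal P_b$ consist of the sets $[S,v,a_v]$, where $v\in V$ and $S$ belongs to the partition of Lemma 6(i). Given $(x,u,z)$, let $f=(v,u)$ be the edge $z(\ell_u)$, and let $S$ be the part containing $x$. Since $\pi_f(a_v)=\ell_u$, the element lies in $[S,v,a_v]$. Thus $k'$ sets of size at most $|X'|/k'$ cover $X'$. They must be disjoint and have size exactly $\sigma$. This proves (i).

Suppose $C(b)=0$. Taking $K$ disjoint copies of the game preserves its degrees and its value, and produces $K$ disjoint copies of our system. The argument below uses no bound on the size of the game. So it suffices to treat $K=1$.

Fix a family of at most $k'$ available sets. Let $y_S$ be the number of its members with first coordinate $S$, divided by $|V|$. Then $y$ is a fractional $k$-cover of $X$ by available sets. By Lemma 6,
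$$\mathbf E_x\,y(x)\le1\qquad\text{and}\qquad\mathbf E_x(1-y(x))_+^2\ge\delta^2.\tag{5}$$

Fix $x\in X$. Let $L_v$ be the set of labels $a$ such that the family contains $[S,v,a]$ for some $S\ni x$. These labels are legal, and $\mathbf E_v|L_v|\le y(x)$. Let $p_{u,\ell}$ be the fraction of the edges $f=(v,u)$ at $u$ for which $\ell\in\pi_f(L_v)$. Put $\lambda_u=\sum_\ell p_{u,\ell}$. Since both sides of the graph are regular,
$$\mathbf E_u\lambda_u\le\mathbf E_v|L_v|\le y(x).\tag{6}$$

We claim that
$$\mathbf E_u\max_\ell p_{u,\ell}\le\eta\,(1+y(x)).\tag{7}$$
Label each $u$ with a maximizer $\ell_u$. The left side of (7) is the fraction of edges $f=(v,u)$ with $\ell_u\in\pi_f(L_v)$. Call these edges *good*. By Markov's inequality, at most an $\eta\,y(x)$ fraction of all edges have $|L_v|>1/\eta$. Label each $v$ that has $L_v\neq\emptyset$ with a uniformly random member of $L_v$. Every good edge with $|L_v|\le1/\eta$ is satisfied with probability at least $\eta$. Since the value is at most $\eta^2$, such edges form at most an $\eta$ fraction of all edges. This proves (7).

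The element $(x,u,z)$ is covered exactly when, for some $\ell$, the edge $z(\ell)$ is among those counted by $p_{u,\ell}$. For fixed $u$ and random $z$, these events are $t$-wise independent, with probabilities $p_{u,\ell}$. Apply Lemma 8 and average over $u$, using (6), (7), and the fact that $\psi$ is increasing and concave. The covered fraction of $\{x\}\times U\times Z$ is at most
$$\psi(y(x))+\eta\,(1+y(x))+\eta.$$
Now average over $x$ and use (5). The covered fraction of $X'$ is at most
$$1-\frac1e-\frac{\delta^2}{2e}+3\eta\le1-\frac1e-\frac{\delta^2}7.\qquad\square$$

### 4.3 Steering Greedy

Lemma 9 already suffices for approximation relative to OPT. To obtain the same conclusion relative to GR, we add a few sets on which Greedy computes $\mathcal P_b$. The gadget is the classical simulation of a circuit by a lexicographically first maximal independent set [12].

**Lemma 10.** *There are an encoding $(X^*,\mathcal S^*,k^*)$ of $C$ and a positive integer $n_0$ such that, on the available sets, $\mathrm{GR}\ge n_0$ if $C(b)=1$, and $\mathrm{OPT}\le(1-1/e-\gamma/2)n_0$ if $C(b)=0$.*

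*Proof.* By Lemma 9(i), there is a circuit of NOR gates with input $b$ and $G=T^{O(\log T)}$ nodes that has a node $g(S)$ for each $S\in\mathcal S'$ with the following property. Whenever $C(b)=1$, the node $g(S)$ has value 0 exactly if $S\in\mathcal P_b$. Number the nodes $1,\dots,G$ in topological order.

Take $K=\lceil6G/\gamma\rceil$ disjoint copies of $(X',\mathcal S')$. Replace every element by $J=G(G+2)+K|\mathcal S'|$ twins that lie in the same sets. Call the resulting sets and elements *old*. Each old set has at most $\sigma^*=J\sigma$ old elements, and there are $n_0=Kk'\sigma^*$ old elements in all.

Add a set $R_g$ for each node $g$, and add new elements as follows:

- For each pair of nodes $g,g'$ joined by a wire, put $G+2$ new elements into both $R_g$ and $R_{g'}$.
- For each copy of each $S\in\mathcal S'$, put one new element into both that copy and $R_{g(S)}$.
- Fill $R_g$ with elements of its own until it has size $\sigma^*+2+G-g$. The choice of $J$ makes this possible.

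The set of a gate is always available. The set of an input node is available if its bit is 1. Put $k^*=Kk'+G$. New elements have degree at most 2, so this is an encoding.

Let $C(b)=1$. An untouched $R_g$ has at least $\sigma^*+2$ uncovered elements, and these sizes decrease with $g$. An old set has at most $\sigma^*+1$ elements. Once the set of a neighbor of $g$ has been chosen, $R_g$ has at most $\sigma^*-1$ uncovered elements. Hence Greedy begins by repeatedly choosing the available untouched $R_g$ of least index, until none remains. It chooses the set of an input node exactly when the bit is 1. It chooses the set of a gate exactly when it chose no set of an input to that gate. By induction, it chooses $R_g$ exactly when $g$ has value 1.

At this point, the copies of the sets in $\mathcal P_b$ are pairwise disjoint and have $\sigma^*+1$ uncovered elements each. Every other available set has at most $\sigma^*$. Greedy therefore takes all $Kk'$ of these copies next, and so covers every old element.

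Let $C(b)=0$. By Lemma 9(ii), any $Kk'$ available old sets cover at most $(1-1/e-\gamma)n_0$ old elements. Another $G$ sets cover at most $G\sigma^*$ further old elements. There are at most $\sum_g|R_g|\le2G\sigma^*$ new elements. The claim follows because $3G\sigma^*\le\gamma n_0/2$. □

The main result now follows from Lemma 10.

**Theorem 11.** *There is a constant $c$ such that the following holds for all $T\ge2$. Suppose that a parallel algorithm of depth $d$ finds at most $k$ sets that cover at least*
$$(1-1/e-T^{-c})\cdot\mathrm{GR}$$
*elements, on every instance with $N\le T^{c\log T}$ and $\Delta\le T^c$. Then every circuit with $T$ nodes is equivalent to a deterministic circuit of depth $d+O(\log^4T)$.*

*Proof.* We may treat each output separately. Choose $c$ so that the encodings of Lemma 10 obey the two bounds and so that $T^{-c}<\gamma/2$.

Given $b$, list the available sets and run the algorithm on them. Accept if it returns at most $k^*$ available sets that cover more than $(1-1/e-\gamma/2)n_0$ elements. The encoding is hard-wired, and availability takes depth $O(\log T)$. Listing and checking take space logarithmic in the size of the encoding, and hence depth $O(\log^4T)$.

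This procedure never accepts when $C(b)=0$. It accepts with probability at least $2/3$ when $C(b)=1$. The OR of $T$ independent runs errs on a given input with probability at most $3^{-T}$. There are at most $2^T$ inputs, so some fixed choice of the random bits is correct on all of them. □

Since $\mathrm{OPT}\ge\mathrm{GR}$, the theorem also applies to approximation in the usual sense.

**Corollary 12.**

*(i) Max-k-Cover has a $(1-1/e)$-approximation of depth $\log^{O(1)}N$ if and only if Assumption A is false.*

*(ii) Under Assumption A, for every fixed $a>0$, no algorithm of depth $\log^{O(1)}N$ guarantees coverage $(1-1/e-2^{-(\log N)^a})\,\mathrm{GR}$.*

*(iii) Under Assumption B, there is a constant $a>0$ with two properties. No algorithm guarantees coverage $(1-1/e-\epsilon)\,\mathrm{GR}$ in depth $\epsilon^{-a}\log^{O(1)}N$ for all $\epsilon$ and $N$. No algorithm guarantees coverage $(1-1/e)\,\mathrm{GR}$ in depth $\Delta^a\log^{O(1)}N$.*

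*Proof.* For (ii), replace each element by $2^{\lceil(c\log T)^{1/a}\rceil}$ twins before running the algorithm. This preserves all ratios and the choices of Greedy. The loss becomes at most $T^{-c}$, while $\log N$ stays polylogarithmic in $T$. Theorem 11 then contradicts Assumption A.

Part (ii) implies one direction of (i). For the other, each output bit of Greedy has a circuit of polynomial size. If Assumption A is false, these circuits can be flattened to polylogarithmic depth.

For (iii), take $a=a_0/(2c)$. By Theorem 11, either algorithm would flatten all circuits with $T$ nodes to depth $T^{a_0/2}\log^{O(1)}T$. □

### 4.4 Consequences for Map-Reduce

Lemma 2 translates these bounds from depth to steps.

**Corollary 13.** *Consider Map-Reduce algorithms with polylogarithmic memory per mapper and reducer. Under Assumption A, none of them guarantees coverage $(1-1/e)\,\mathrm{GR}$ in polylogarithmically many steps. Under Assumption B, there is $a>0$ such that none guarantees coverage $(1-1/e-\epsilon)\,\mathrm{GR}$ in $\epsilon^{-a}\log^{O(1)}N$ steps for all $\epsilon$ and $N$.*

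MrGreedy takes $O(\epsilon^{-10}\log^3N)$ steps with high probability [11]. Under Assumption B, the exponent of $1/\epsilon$ cannot be brought arbitrarily close to zero, even at the price of more logarithmic factors.

### 4.5 Discussions

The restriction on memory matters. Our instances are much larger than the circuits that they encode, so a machine with $N^{\Omega(1)}$ memory has room to evaluate the circuit by itself. We prove nothing for that regime.

Our reduction is non-uniform and has quasi-polynomial size. We therefore do not claim P-completeness in the usual logarithmic-space sense, or a lower bound from P ≠ NC alone. For circuits restricted only in depth, however, Corollary 12(i) shows that Assumption A cannot be weakened.

## 5. INSTANCES OF SMALL DEGREE

Corollary 12(iii) says that, under Assumption B, the exact ratio costs a power of $\Delta$. We now show that a power of $\Delta$ is enough. Rounding the linear program gives ratio $1-(1-1/\Delta)^\Delta$, as in the work of Ageev and Sviridenko [1]. The excess over $1-1/e$ pays for solving the program only approximately.

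We use two known results.

- Skowron and Faliszewski [22, Theorem 6] show that the $\lceil k(1+2\Delta/\epsilon)\rceil$ largest sets contain a $(1-\epsilon)$-approximate solution.
- Young [24, Corollary 4] considers feasible systems of packing and covering constraints with nonnegative coefficients and variables. His algorithm satisfies the covering constraints and exceeds the packing bounds by a factor of at most $1+\epsilon$. Its parallel time is $\epsilon^{-4}$ times a polylogarithm of the input size.

**Theorem 14.** *Max-k-Cover has a randomized $(1-1/e)$-approximation of depth $(\Delta\log N)^{O(1)}$.*

*Proof.* Put $\epsilon=1/(100\Delta)$ and $\alpha=1-(1-1/\Delta)^\Delta$. Since
$$(1-1/\Delta)^\Delta\le e^{-1-1/(2\Delta)}\le e^{-1}\Big(1-\frac3{8\Delta}\Big),$$
we have $\alpha\ge1-1/e+13\epsilon$.

If $k\le\epsilon^{-2}$, run Greedy, each choice of which takes polylogarithmic depth. Otherwise keep only the $k(1+2\Delta/\epsilon)$ largest sets, or all sets if there are fewer. Their optimum is $\mathrm{OPT}'\ge(1-\epsilon)\mathrm{OPT}$. Splitting them into groups of $k$ shows that their union has $n'\le(1+2\Delta/\epsilon)\mathrm{OPT}'$ elements.

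For every integer $0\le Q\le n'$ in parallel, run Young's algorithm with accuracy $\epsilon'=\epsilon/(1+2\Delta/\epsilon)$ on the system
$$\sum_Sy_S\le k,\qquad\sum_xu_x\le n'-Q,\qquad u_x+y(x)\ge1\ \text{ for all }x\text{ in the union}.$$
The system is feasible for $Q=\mathrm{OPT}'$. The solution returned for that value satisfies
$$\sum_x\min(1,y(x))\ge n'-\sum_xu_x\ge Q-\epsilon'n'\ge(1-\epsilon)\mathrm{OPT}'.$$
Keep the returned $y$ that maximizes the left side, and replace each $y_S$ by $\min(1,y_S/(1+\epsilon))$. Now $\sum_Sy_S\le k$ and $\sum_x\min(1,y(x))\ge(1-3\epsilon)\mathrm{OPT}$.

Sample each set $S$ independently with probability $y_S$. By the AM–GM inequality and concavity, $x$ is covered with probability at least
$$1-(1-y(x)/\Delta)^\Delta\ge\alpha\min(1,y(x)).$$

Let $H$ be the number of sampled sets. If $H>k$, keep a uniformly random $k$ of them. In expectation this retains at least a $k/H$ fraction of their coverage. That coverage is therefore at most $(H/k)\mathrm{OPT}$, and the expected loss is at most $(H-k)\mathrm{OPT}/k$. The mean and variance of $H$ are at most $k$, so $\mathbf E(H-k)_+\le\sqrt k\le\epsilon k$.

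The final expected coverage is at least $(\alpha-4\epsilon)\mathrm{OPT}\ge(1-1/e+9\epsilon)\mathrm{OPT}$. Coverage never exceeds OPT, so a trial reaches $(1-1/e)\mathrm{OPT}$ with probability at least $9\epsilon$. Return the best of $O(\Delta)$ parallel trials. □

## 6. CONCLUSIONS

Parallel algorithms can approach the greedy guarantee for Max-k-Cover, but attaining it in polylogarithmic depth would flatten every circuit. The proof encodes one computation twice. A linear program supplies a small deficit, and a PCP prevents integral solutions from hiding it.

Several questions remain. Can the reduction be made polynomial in size, so that P ≠ NC suffices? What are the best exponents of $1/\epsilon$ and $\Delta$? Finally, many other problems have a sharp approximation threshold that is reached by rounding a convex relaxation. It would be interesting to learn which of these thresholds can be attained in parallel.

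---

*The following section belongs between Sections 2 and 4.*

## 3. RELATED WORK

Two bodies of work bear on our question. One concerns parallel algorithms and lower bounds for coverage. The other concerns approximation problems that are hard for P.

**Max-k-Cover in parallel.** After [11], Blelloch, Peng, and Tangwongsan [6] obtained ratio $1-1/e-\epsilon$ with linear work and polylogarithmic depth. With much larger memory per machine, a constant number of rounds suffices in several settings [4, 9]. Assadi and Khanna [3] prove trade-offs between rounds and communication. These do not distinguish $1-1/e$ from smaller constants.

The closest result is due to Li, Liu, and Vondrák [19]. They show that approaching $1-1/e$ for a general monotone submodular function requires a number of rounds of value queries that is polynomial in $1/\epsilon$. Their proof hides a random partition behind the oracle. It gives no bound for an explicit set system, where the whole input is visible from the start. Our result is a computational counterpart of theirs for coverage.

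**Approximation and P-hardness.** Reproducing the choices of the greedy covering algorithm is P-complete [7]. This does not exclude a different algorithm with the same guarantee. Anderson and Mayr [2] exhibit a threshold for parallel approximation of the high-degree subgraph problem, whose optimum is computable in polynomial time.

Trevisan and Xhafa [23] show that solving positive linear programs exactly is P-complete. Kalai, Raz, and Regev [17] use the no-signaling proofs of Kalai, Raz, and Rothblum [18] to prove hardness of approximate linear programming under quasi-polynomial reductions. Lemma 6 belongs to this line of work, and Lemmas 7 and 8 are standard ingredients of reductions like Feige's [15]. The new step is their combination in Lemma 9, which moves the gap across $1-1/e$. We know of no earlier result that separates $1-1/e$ from all smaller constant ratios for explicit set systems.
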